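# On the Number of Constraint Violations in Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Ji (2022) showed that a kernelized bandit can satisfy an unknown constraint cumulatively at nearly the regret of unconstrained GP-UCB. In their experiments, moreover, very few individual rounds are infeasible. We determine how far this observation can be turned into a guarantee. Given a known safe seed set and a linear price for tightening the constraint, we find the least number of violating rounds compatible with regret $R$ over $T$ rounds.

For a general class of smooth kernels, this number is about $(T/R)^2$ until $R$ reaches a threshold, and zero from there on. The threshold is the minimax regret under hard constraints. It depends on how stably functions can be continued out of the seed set. For the squared exponential kernel it is $T^{2/3}e^{\Theta(\log T/\log\log T)}$, with a constant that we identify. For the rational quadratic kernel its exponent is given by a harmonic measure, and takes every value in $(2/3,1)$ as the length scale varies. For Matérn kernels, the number of violating rounds is about $(T/R)^{2+d/\nu}$. All lower bounds hold even when the reward function is known.

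## 1 Introduction

In a kernelized bandit, a learner maximizes an unknown function $f$ in a reproducing kernel Hilbert space (RKHS) from noisy evaluations. Without constraints, the minimax regret is $\sqrt{T\gamma_T}$ up to logarithmic factors for standard kernels, where $\gamma_T$ is the maximum information gain (Li and Scarlett, 2022; Ma and Scarlett, 2026).

Applications often add an unknown constraint $g(x)\le0$. A *hard* constraint must hold in every round, whereas a *soft* one need only hold on average. For soft constraints, Zhou and Ji (2022) gave a primal-dual algorithm, CKB-UCB, with regret $\widetilde O(\gamma_T\sqrt T)$. By slightly tightening the constraint, they also obtained $\sum_tg(x_t)\le0$.

**Motivations.** Zhou and Ji expect soft constraints to allow better regret than hard ones, but they prove no separation. In addition, their motivating example limits the fraction of jobs that miss a latency target, and their experiments report the number of violating rounds and the sum $\sum_t[g(x_t)]_+$. Both are small in the experiments, but neither is covered by their theorems. This leads to the following question.

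> *How many rounds must violate the constraint if the regret is to be at most $R$?*

**Contributions.** We answer this question over the whole range from soft to hard constraints.

- For smooth kernels, we prove that about $(T/R)^2$ violating rounds are necessary and sufficient when $R$ is below an explicit threshold, and that none are needed above it. The same theorem determines the optimal value of $\sum_t[g(x_t)]_+$.
- We compute the threshold for standard kernels. In the first three rows of the table below, $\gamma_T$ is polylogarithmic and CKB-UCB has regret $\widetilde O(\sqrt T)$. Thus soft constraints are polynomially better than hard ones, and $\gamma_T$ does not determine the gap.
- We show that the separation persists for connected feasible sets. We also show that Slater's constant, which only multiplies the regret under soft constraints, can enter the exponent under hard ones.

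| Kernel | Violating rounds needed below the threshold | Threshold (regret with no violation) |
|---|---|---|
| Squared exponential | $(T/R)^2$ | $T^{2/3}\exp\big((\tfrac49\kappa+o(1))\tfrac{\log T}{\log\log T}\big)$ |
| Rational quadratic | $(T/R)^2$ | $T^{2/(2+\theta)+o(1)}$ |
| Spectral density $\propto e^{-\sqrt{\lvert\xi\rvert}}$ | $(T/R)^2$ | $T^{1-o(1)}$ |
| Matérn-$\nu$ | $(T/R)^{2+d/\nu}$ | $T$ |

The constants $\kappa>0$ and $\theta\in(0,1)$ are given in Section 3.3, for a seed set that is a slab.

### 1.1 Related Work

Guo et al. (2022) and Xu et al. (2023) bound both the regret and $\sum_t[g(x_t)]_+$ by $\widetilde O(\gamma_T\sqrt T)$. For smooth kernels, this is one endpoint of our trade-off. Marco et al. (2020) and Zhang et al. (2023) design methods that respect a budget of failures, without a minimax analysis. Chen et al. (2022) bound the number of unsafe plays for finitely many arms in terms of gaps.

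For hard constraints, SafeOpt (Sui et al., 2015) has convergence guarantees. Losalka and Scarlett (2024) obtain GP-UCB-type regret when $g$ increases at a known positive rate in one coordinate. Sridharan and Yoo (2024) show that regret can be linear when the safe set cannot be expanded. The closest work is Amani et al. (2020), who explore a seed set and then extrapolate, following a scheme with $\widetilde O(T^{2/3})$ regret for linear bandits (Amani et al., 2019). Their kernel bound is Bayesian, uses a benchmark with a safety margin, and depends on an eigenvalue of the seed set's feature covariance. Our Algorithm 2 follows their scheme. We determine its best possible regret and prove that no safe algorithm does substantially better.

Several of our tools are borrowed. Elimination with maximum-variance batches is due to Li and Scarlett (2022), and the Matérn bumps come from Scarlett et al. (2017). Moduli of continuity are classical in optimal recovery (Donoho, 1994). The role of Chebyshev polynomials and harmonic measure in stable continuation is also well known (Demanet and Townsend, 2019; Trefethen, 2020), and our conformal map is the inverse of the strip map in Hale and Trefethen (2008). The main new step turns any function that is small on the seed set into a hard pair of constrained bandits.

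## 2 Problem Formulation and Preliminaries

Let $\mathcal X=[0,1]^d$. Let $k$ be a kernel with $k(x,x)\le1$, with RKHS $\mathcal H$ and norm $\|\cdot\|$. The unknown functions satisfy $\|f\|,\|g\|\le1$. In round $t$, the learner chooses $x_t\in\mathcal X$ and observes $f(x_t)+\eta_t$ and $g(x_t)+\eta_t'$, with independent standard normal noise. Coordinates are written $x^{(1)},\dots,x^{(d)}$.

**Learning Problem.** Let $f^*=\max\{f(x):g(x)\le0\}$, and define

$$\mathcal R(T)=\sum_{t=1}^T\big(f^*-f(x_t)\big),\qquad \mathcal N(T)=\#\{t\le T:g(x_t)>0\},\qquad \mathcal V_+(T)=\sum_{t=1}^T[g(x_t)]_+ .$$

Zhou and Ji also consider regret against the best feasible distribution. That regret is at least $\mathcal R(T)$, so our lower bounds apply to it too.

**Assumption 1 (Safe seed).** The learner knows a set $S=\{x\in\mathcal X:p(x)\le0\}\ne\mathcal X$, where $p$ is a convex polynomial of degree at most two. It also knows a point $x_0\in\mathcal X$ with $p(x_0)<0$ and a number $\delta\in(0,1]$. We have $g\le0$ on $S$ and $g(x_0)\le-\delta$.

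This covers balls and slabs, and it implies Slater's condition.

**Assumption 2 (Linear price of slack).** For every $\varepsilon\in(0,\delta]$, some $x$ satisfies $g(x)\le-\varepsilon$ and $f(x)\ge f^*-2\varepsilon/\delta$.

This is Claim 1 of Zhou and Ji, stated for actions instead of distributions. It holds, for example, when $f$ is concave and $g$ is convex. Without it, regret and $\mathcal N(T)$ cannot both be sublinear (Proposition 4.1).

An *instance* is a pair $(f,g)$ satisfying both assumptions. An algorithm is *$R$-good* if $\mathbb P(\mathcal R(T)\le R)\ge0.9$ on every instance.

Throughout, $T$ is sufficiently large. Positive constants $c,C$ may depend on $k,d,p,x_0$ and, in upper bounds, on $\delta$. The lower bounds hold for each fixed $\delta\le\delta_0$, where $\delta_0>0$ depends only on $k,d,p,x_0$.

**Gaussian Process Surrogate Model.** We use the prior $\mathcal{GP}(0,k)$ with unit noise variance. After sampling $z_1,\dots,z_n$, the posterior standard deviation is

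$$\sigma(x)=\max\Big\{|h(x)|:\ \|h\|^2+\sum_ih(z_i)^2\le1\Big\}.\tag{1}$$

Let $\gamma_n$ be the maximum of $\frac12\log\det(I+K)$ over $n\times n$ Gram matrices $K$.

The routine $\mathrm{Batch}(A,\tau)$ starts from the prior and repeatedly plays a point of $A$ with largest $\sigma$, until $\sigma\le\tau$ on $A$. It returns the posterior means $\hat f,\hat g$. Each step increases $\log\det(I+K)$ by $\log(1+\sigma^2)\ge\tau^2/2$. Hence the number $n$ of rounds played satisfies

$$n\le4\gamma_n/\tau^2.\tag{2}$$

For all kernels below, the unit ball of $\mathcal H$ is uniformly Hölder. We can therefore fix a grid $\mathcal G\ni x_0$ of size $T^{O(1)}$ such that rounding to $\mathcal G$ changes each function in that ball by at most $1/T$.

Suppose the design is independent of the noise and $\|h\|\le1$. At any fixed $x$, the posterior mean then has error at most $(1+\sqrt{2\log(2/\alpha)})\sigma(x)$ with probability $1-\alpha$ (Vakili et al., 2021, Theorem 1). This applies to each batch, conditionally on the past. Set $\beta=1+\sqrt{2\log(4|\mathcal G|T^2)}$. With probability at least $1-1/T$, every completed batch satisfies

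$$|\hat f-f|\le\beta\sigma\quad\text{and}\quad|\hat g-g|\le\beta\sigma\quad\text{on }\mathcal G.\tag{3}$$

## 3 A Unified Characterization of the Trade-off

Two algorithms together attain the whole trade-off. The first explores wherever a good feasible action may lie. The second explores only inside $S$. Both stop when the horizon is reached.

**Algorithm 1 (Explore everywhere).** The input is a target regret $R$.

1. Set $A_0=\mathcal G$, $\hat x=x_0$, $v=-1$ and $\varepsilon_j=2^{-j}\delta/3$. Let $J\ge0$ be the first index with $\varepsilon_J\le R/T$.
2. For $j=0,\dots,J$:
   - Run $\mathrm{Batch}(A_j,\varepsilon_j/\beta)$.
   - Go through the points $x\in A_j$. Whenever $\hat g(x)\le-\varepsilon_j$ and $\hat f(x)-\varepsilon_j>v$, set $\hat x=x$ and $v=\hat f(x)-\varepsilon_j$.
   - Set $A_{j+1}=\{x\in A_j:\hat g(x)\le\varepsilon_j,\ \hat f(x)+\varepsilon_j\ge v\}$.
3. Play $\hat x$ in all remaining rounds.

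The second algorithm needs to know how much the values on $S$ reveal about the rest of $\mathcal X$.

**Definition 3.1 (Continuation modulus and threshold).**

$$\omega(\tau)=\sup\Big\{\max_{\mathcal X}|h|:\ \|h\|\le1,\ \max_S|h|\le\tau\Big\},\qquad R_{\rm safe}=\inf_{0<\tau\le1}\big\{\tau^{-2}+T\omega(\tau)\big\}.$$

**Algorithm 2 (Explore the seed set).**

1. Choose $\tau\in(0,1]$ with $\tau^{-2}+T\omega(\tau)\le2R_{\rm safe}$. Set $\varepsilon=\max\{\beta\omega(\tau),1/T\}$.
2. Run $\mathrm{Batch}(S,\tau)$.
3. In all remaining rounds, play a maximizer of $\hat f$ over $\{x\in\mathcal G:\hat g(x)\le-\varepsilon\}$, or $x_0$ if this set is empty.

### 3.1 Warm Up: Matérn Kernels

A Matérn RKHS contains functions with small support, so sampling $S$ cannot certify distant actions. In this case Algorithm 1 is optimal throughout, up to logarithmic factors.

**Theorem 3.2.** *Let $k$ be a Matérn-$\nu$ kernel, and let $T^{(\nu+d)/(2\nu+d)}\le R\le cT$.*

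*(a) With probability at least $1-1/T$, Algorithm 1 has*

$$\mathcal R(T)=\widetilde O(R),\qquad\mathcal N(T)=\widetilde O\big((T/R)^{2+d/\nu}\big),\qquad\mathcal V_+(T)=\widetilde O\big((T/R)^{1+d/\nu}\big).$$

*(b) For every $R$-good algorithm, there is an instance on which, with probability at least $1/2$, more than $c(T/R)^{2+d/\nu}$ rounds have $g(x_t)\ge R/T$.*

Part (b) matches both violation bounds in (a). In particular, regret of the optimal unconstrained order forces a constant fraction of all rounds to be infeasible.

### 3.2 A Sharp Threshold for Smooth Kernels

**Assumption 3 (Smooth kernel).** The kernel is $C^\infty$ on a neighborhood of $\mathcal X\times\mathcal X$. There is a function $u>0$ on $\mathcal X$ such that $uq\in\mathcal H$ for every polynomial $q$ of degree at most four.

The second condition holds for every stationary kernel whose spectral density is bounded below near the origin. Indeed, take $u$ whose Fourier transform is smooth, even, nonnegative and supported in a small ball.

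Let $m$ be the least integer $m\ge\log T$ such that every $h$ with $\|h\|\le1$ is within $1/T$, in $C^2(\mathcal X)$, of a polynomial of degree at most $m$. Put

$$\Lambda=m^{d+28}.$$

The unit ball is bounded in every $C^j(\mathcal X)$, so its Chebyshev coefficients decay faster than any power. Hence $\Lambda=T^{o(1)}$. If the unit ball extends to uniformly bounded holomorphic functions near $\mathcal X$, the decay is geometric and $\Lambda$ is polylogarithmic.

**Theorem 3.3.** *Suppose Assumption 3 holds, and let $\sqrt T\le R\le T$.*

*(a) With probability at least $1-1/T$, Algorithm 1 has*

$$\mathcal R(T)\le\Lambda R,\qquad\mathcal N(T)\le\Lambda(T/R)^2,\qquad\mathcal V_+(T)\le\Lambda T/R.$$

*(b) With probability at least $1-1/T$, Algorithm 2 has $\mathcal N(T)=0$ and $\mathcal R(T)\le\Lambda R_{\rm safe}$.*

*(c) Let $R\le R_{\rm safe}/\Lambda$. For every $R$-good algorithm, there is an instance on which, with probability at least $1/2$, more than $(T/R)^2/\Lambda$ rounds have $g(x_t)\ge R/T$.*

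**Remark 3.4.** Taking $h=\tau u/\|u\|$ gives $\omega(\tau)\ge c\tau$, so $R_{\rm safe}\ge cT^{2/3}$. The theorem has three consequences.

- The minimax regret under hard constraints is $R_{\rm safe}$, up to a factor $\Lambda$.
- A budget of far fewer than $(T/R_{\rm safe})^2$ violations is essentially no better than a budget of zero.
- Every algorithm with regret $T^{1/2+o(1)}$, including CKB-UCB, has $T^{1-o(1)}$ violating rounds on some instance.

**Proof Sketch of Theorem 3.3(c).** Take a function $h$ that is tiny on $S$ and much larger at a point $z\notin S$. We build a reward with peaks at $x_0$ and $z$, the second higher by $3R/T$. We also build a constraint whose feasible set is exactly $S$ and which is barely violated at $z$. Subtracting $h$ makes $z$ feasible, so the learner must detect $h$. After a correction, $h$ vanishes quadratically at $x_0$. Every informative sample then either costs regret or violates the constraint. The full proof is in Section 6.

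### 3.3 The Threshold Under Various Kernels

In this subsection, $S=\{x:x^{(1)}\le a\}$ with $0<a<1$. We use two standard facts.

First, let $k(x,x')=\int e^{i\xi\cdot(x-x')}\hat k(\xi)\,d\xi$. The Fourier description of $\mathcal H$ (Wendland, 2004, Theorem 10.12) gives $\|h\|^2\le C\int|\hat h|^2/\hat k$. By Cauchy–Schwarz, it also shows that each $h$ in the unit ball extends holomorphically, with

$$|h(x+iy)|^2\le\int e^{-2\xi\cdot y}\,\hat k(\xi)\,d\xi,\tag{4}$$

on any open tube where the right side is finite.

Second, we use the two-constants theorem (Ransford, 1995, Theorem 4.3.7). Let $\phi$ be holomorphic with $|\phi|\le M$ on a domain $\Omega$, and let $|\phi|\le\tau$ on a segment $I\subset\Omega$. Then $|\phi|\le\tau^wM^{1-w}$, where $w$ is the harmonic measure of $I$ in $\Omega\setminus I$.

By (4), $\Lambda$ is polylogarithmic in the next two corollaries.

**Corollary 3.5.** *Let $k(x,x')=e^{-|x-x'|^2/(2l^2)}$ and $\kappa=\operatorname{arccosh}(2/a-1)$. Then*

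$$R_{\rm safe}=T^{2/3}\exp\Big(\big(\tfrac49\kappa+o(1)\big)\frac{\log T}{\log\log T}\Big).$$

*Proof.* Put $\lambda=\log(1/\tau)$. We claim that, as $\lambda\to\infty$,

$$\log\omega(\tau)=-\lambda+(2\kappa+o(1))\lambda/\log\lambda.\tag{5}$$

For the upper bound, fix all coordinates except the first. Consider the ellipse $\{\frac a2(1+\cosh\zeta):0\le\operatorname{Re}\zeta<W\}$. By (4), $\log|h|\le Ce^{2W}$ on it. The harmonic measure of $[0,a]$ is $1-\operatorname{Re}\zeta/W$, which is at least $1-\kappa/W$ on $[a,1]$. Thus

$$\log\omega(\tau)\le-\lambda+\kappa(\lambda+Ce^{2W})/W.$$

Choosing $e^{2W}=\lambda/\log\lambda$ gives the upper bound in (5).

For the lower bound, let $\mathsf T_n$ be the Chebyshev polynomial of degree $n=\lfloor2\lambda/\log\lambda\rfloor$, and take

$$h(x)=\tau\,\mathsf T_n(2x^{(1)}/a-1)\,e^{-|x|^2/(2l^2)}.$$

The functions $(x^{(1)})^je^{-|x|^2/(2l^2)}/(l^j\sqrt{j!})$ are orthonormal in $\mathcal H$ (Steinwart et al., 2006). Hence $\|h\|\le\tau C^n\sqrt{n!}\le1$ for large $\lambda$. Also $|h|\le\tau$ on $S$, and $h(1,0,\dots,0)\ge c\tau e^{n\kappa}$. This proves (5).

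The two terms defining $R_{\rm safe}$ are monotone in opposite directions. By (5), they balance when $3\lambda=\log T+(\frac23\kappa+o(1))\log T/\log\log T$. Evaluating $e^{2\lambda}$ there proves the corollary. ∎

**Corollary 3.6.** *Let $k(x,x')=(1+|x-x'|^2/l^2)^{-\alpha}$ with $\alpha>0$. Then $R_{\rm safe}=T^{2/(2+\theta)+o(1)}$, where*

$$\theta=\theta(l)=\frac{\int_1^\infty Q(s)^{-1/2}\,ds}{\int_a^\infty Q(s)^{-1/2}\,ds},\qquad Q(s)=\sinh\frac{\pi s}l\,\sinh\frac{\pi(s-a)}l.\tag{6}$$

*As $l$ ranges over $(0,\infty)$, the exponent takes every value in $(2/3,1)$.*

*Proof.* **Step 1: a conformal map.** Let $\Sigma=\{|\operatorname{Im}\zeta|<l/2\}$. The substitution $\chi=e^{2\pi\zeta/l}$ maps the upper half of $\Sigma$ onto the upper half-plane. It turns $Q^{-1/2}d\zeta$ into a multiple of

$$\big[\chi(\chi-1)(\chi-e^{2\pi a/l})\big]^{-1/2}d\chi.$$

By the Schwarz–Christoffel formula, a positive multiple $F(\zeta)$ of $\int_a^\zeta Q^{-1/2}$ therefore maps the upper half of $\Sigma$ onto a rectangle $(0,W)\times(0,\pi)$. The segment $[0,a]$ goes to the side $\operatorname{Re}F=0$, and the top of $\Sigma$ goes to $\operatorname{Re}F=W$. The two remaining real rays go to $\operatorname{Im}F=0$ and $\operatorname{Im}F=\pi$. By (6), $F(1)=(1-\theta)W$.

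Reflecting in the real axis gives two conclusions. First, $1-\operatorname{Re}F/W$ is the harmonic measure of $[0,a]$ in $\Sigma\setminus[0,a]$, and it is at least $\theta$ on $[a,1]$. Second, for each integer $n\ge0$, the function $\Psi_n=\cosh(nF)$ is real on $\mathbb R$, so it extends holomorphically to $\Sigma$. It satisfies

$$|\Psi_n|\le e^{nW}\text{ on }\Sigma,\qquad|\Psi_n|\le1\text{ on }[0,a],\qquad\Psi_n(1)\ge\tfrac12e^{n(1-\theta)W}.$$

**Step 2: the modulus.** Writing $k$ as a mixture of Gaussians gives

$$\hat k(\xi)=c\int_0^\infty s^{\alpha-1-d/2}e^{-s-l^2|\xi|^2/(4s)}\,ds.$$

This is positive and radially decreasing. By Laplace's method it equals $e^{-(l+o(1))|\xi|}$ as $|\xi|\to\infty$.

For $l'<l$, inequality (4) bounds the unit ball on $|y|\le l'/2$. The two-constants theorem in the first coordinate gives $\omega(\tau)\le C\tau^{\theta(l')}$.

For $l'>l$, carry out Step 1 with $l'$, and set $h_n(x)=e^{-nW}\Psi_n(x^{(1)})e^{-|x|^2}$. Its extension to $|y|<l'/2$ is bounded by $Ce^{-|x|^2}$, uniformly in $n$. Fix $b\in(l/2,l'/2)$. Shifting the contour gives $|\hat h_n(\xi)|\le Ce^{-b|\xi|}$, and hence $\|h_n\|\le C$. Moreover, $|h_n|\le e^{-nW}$ on $S$ and $h_n(1,0,\dots,0)\ge ce^{-n\theta(l')W}$. Since $\omega$ is monotone, $\omega(\tau)\ge c\tau^{\theta(l')}$.

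As $\theta$ is continuous, $\omega(\tau)=\tau^{\theta(l)+o(1)}$. Balancing $\tau^{-2}$ against $T\omega(\tau)$ gives the stated rate.

**Step 3: the range.** For $s>a$ and $s'>0$, we have $Q(s+s')\ge e^{2\pi s'/l}Q(s)$. Hence $\theta\le e^{-\pi(1-a)/l}$, which tends to $0$ as $l\to0$. As $l\to\infty$, the function $(\pi/l)Q^{-1/2}$ increases to $(s(s-a))^{-1/2}$. This limit is integrable on $[a,1]$ but not on $[1,\infty)$, so $\theta\to1$. ∎

**Corollary 3.7.** *If $\hat k(\xi)\propto e^{-\sqrt{|\xi|}}$, then $R_{\rm safe}=\Theta(T)$.*

*Proof.* There are nonzero functions with arbitrarily small support and $|\hat h(\xi)|\le Ce^{-|\xi|^{3/4}}$ (Ingham, 1934, and tensor products for $d>1$). These lie in $\mathcal H$. Placing one in $\mathcal X\setminus S$ gives $\omega(\tau)\ge c$ for all $\tau$. ∎

This last kernel still has polylogarithmic $\gamma_T$ (Janz et al., 2026, Proposition 12).

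## 4 Discussion on the Assumptions

The three propositions below are proved in Appendix A. The first shows why Assumption 2 is needed.

**Proposition 4.1.** *Suppose Assumption 3 holds, and drop Assumption 2 from the definition of an instance. Then every $cT$-good algorithm has $\mathcal N(T)>T/2$ with probability at least $1/2$ on some instance.*

One might suspect that the separation arises only from isolated feasible regions. The next result rules this out.

**Proposition 4.2.** *Let $d\ge2$, $S=\{x^{(1)}\le a\}$ and $x_0=0$. For $\sqrt T\le R\le T^{2/3}/\Lambda$, the conclusion of Theorem 3.3(c) holds even if all instances are required to have connected feasible sets.*

Finally, suppose the learner knows only one strictly feasible action. The regret bound of CKB-UCB depends on its margin through a factor $1/\delta$. Under hard constraints, the margin can affect the exponent.

**Proposition 4.3.** *Let $k$ be rational quadratic, and replace Assumption 1 by $g(0)\le-\delta$. There are $c,C>0$, depending only on $k$ and $d$, such that the following holds for every small fixed $\delta$. Some algorithm has $\mathcal N(T)=0$ and $\mathcal R(T)\le T^{1-c/\log(1/\delta)}$ with probability at least $1-1/T$. No algorithm with $\mathbb P(\mathcal N(T)=0)\ge0.9$ on every instance is $T^{1-C/\log(1/\delta)}$-good.*

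## 5 Proof of Theorem 3.2

We begin with two lemmas that will also be used for Theorem 3.3. For $1/T\le\varepsilon\le\delta/3$, apply Assumption 2 with slack $3\varepsilon$ and round to the grid. This gives $y_\varepsilon\in\mathcal G$ with

$$g(y_\varepsilon)\le-2\varepsilon,\qquad f(y_\varepsilon)\ge f^*-7\varepsilon/\delta.\tag{7}$$

**Lemma 5.1.** *Let $\sqrt T\le R\le T$, and let $n_j$ be the number of rounds in batch $j$ of Algorithm 1. On the event (3),*

$$\mathcal N(T)\le\sum_jn_j,\qquad\mathcal V_+(T)\le C\sum_j\varepsilon_jn_j,\qquad\mathcal R(T)\le CR+C\sum_j\varepsilon_jn_j.$$

*Proof.* Note that $\varepsilon_J\ge\delta R/(3T)\ge1/T$. The estimates from batch $j$ have error at most $\varepsilon_j$ on $A_j$. Hence $\hat x$ is always feasible and $f(\hat x)\ge v$. Also, $v$ never decreases.

We claim that $v\ge f^*-9\varepsilon_j/\delta$ after batch $j$. Let $y=y_{\varepsilon_j}$. If $y\in A_j$, then $\hat g(y)\le-\varepsilon_j$, and so $v\ge f(y)-2\varepsilon_j$. Otherwise, $y$ was removed earlier. Being feasible, it can only have failed the reward test, so $v>f(y)$. In both cases the claim follows from (7).

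Consequently, points of $A_{j+1}$ satisfy $f\ge f^*-11\varepsilon_j/\delta$ and $g\le2\varepsilon_j$. Each round of batch $j$ thus adds at most $C\varepsilon_j$ to $\mathcal R$ and to $\mathcal V_+$. For $j=0$, this follows from $|f|,|g|\le1$. Each round of Step 3 is feasible and has regret at most $9R/(\delta T)$. ∎

**Lemma 5.2.** *Let $\mathbb P_0,\mathbb P_1$ be the laws of the interaction under $(f,g_0)$ and $(f,g_0-h)$. Let $E$ be an event on which $\sum_th(x_t)^2\le1/4$. If $\mathbb P_1(E)\le0.1$, then $\mathbb P_0(E)\le0.36$.*

*Proof.* Under $\mathbb P_1$, the likelihood ratio $d\mathbb P_0/d\mathbb P_1$ equals

$$L=\exp\sum_t\big(h(x_t)\eta'_t-\tfrac12h(x_t)^2\big).$$

The variable $L^2\exp(-\sum_th(x_t)^2)$ is the final value of an exponential martingale, so it has mean one. By Cauchy–Schwarz,

$$\mathbb P_0(E)^2\le\mathbb P_1(E)\,\mathbb E_1[L^2\mathbf 1_E]\le0.1\,e^{1/4}<0.36^2.\qquad∎$$

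**Upper bound.** Matérn kernels satisfy $\gamma_n\le Cn^{d/(2\nu+d)}$ (Janz et al., 2026, Corollary 7). By (2), $n_j\le C(\beta/\varepsilon_j)^{2+d/\nu}$. Part (a) follows by summing the geometric series in Lemma 5.1 and using $(T/R)^{1+d/\nu}\le R$.

**Lower bound.** Fix a cube $\mathcal C\subset\mathcal X\setminus S$ and three smooth functions with values in $[0,1]$:

- $\chi$ equals $1$ on $\mathcal C$, and its support is disjoint from $S$;
- $\phi$ equals $1$ at $x_0$, and its support is disjoint from that of $\chi$;
- $b$ equals $1$ at the origin and is supported in the unit ball.

Put $\Delta=5R/T$ and $w=(C_0\Delta)^{1/\nu}$. Place $K\ge cw^{-d}$ bumps $h_i(x)=2\Delta\,b((x-z_i)/w)$ with disjoint supports in $\mathcal C$. The Matérn norm is equivalent to the Sobolev norm of order $\nu+d/2$. Hence $\|h_i\|\le C\Delta w^{-\nu}\le1/2$ for large $C_0$. Define

$$f=\Delta\chi,\qquad g_0=\Delta\chi-\delta\phi,\qquad g_i=g_0-h_i.$$

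For small $\delta_0$ and $R/T$, all norms are at most one and Assumption 1 holds. Under $g_0$, the point $x_0$ is optimal, so Assumption 2 holds. Under $g_i$, the point $z_i$ is optimal, with $f(z_i)=\Delta$ and $g_i(z_i)=-\Delta$. Assumption 2 then holds using $z_i$ for $\varepsilon\le\Delta$, and $x_0$ otherwise.

Let $M$ count the rounds with $\chi(x_t)\ge1/2$. In each of them, $g_0(x_t)\ge R/T$. Put $M_0=c_0(T/R)^{2+d/\nu}$, with $c_0$ small enough that $M_0\le T/2$ and $4\Delta^2M_0\le K/40$. Define

$$E=\{M\le M_0\},\qquad E_i=E\cap\Big\{\sum_th_i(x_t)^2\le\tfrac14\Big\}.$$

On $E$, the regret under $g_i$ is at least $T\Delta/4>R$. Thus $\mathbb P_i(E_i)\le0.1$, and Lemma 5.2 gives $\mathbb P_0(E_i)\le0.36$.

On $E$ we also have $\sum_i\sum_th_i(x_t)^2\le4\Delta^2M_0\le K/40$. So at least $0.9K$ of the events $E_i$ occur. Therefore $0.9K\,\mathbb P_0(E)\le0.36K$, which gives $\mathbb P_0(M>M_0)\ge0.6$. ∎

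## 6 Proof of Theorem 3.3

**Upper bounds.** Evaluate the unit ball of $\mathcal H$ at $n\le T$ points. By the definition of $m$, the image lies within Euclidean distance $\sqrt n/T$ of a subspace of dimension at most $(m+1)^d$. So all but $(m+1)^d$ eigenvalues of the Gram matrix are at most $n/T^2$, and

$$2\gamma_n\le(m+1)^d\log(1+T)+1\le Cm^{d+1}.$$

Since $\beta^2\le Cm$, inequality (2) gives $n_j\le Cm^{d+2}\varepsilon_j^{-2}$. Part (a) follows from Lemma 5.1 and $T/R\le R$.

For (b), the batch is safe and lasts at most $Cm^{d+1}\tau^{-2}$ rounds. When it ends, every $h$ admissible in (1) has $\|h\|\le1$ and $|h|\le\sigma\le\tau$ on $S$. Hence $|h|\le\omega(\tau)$ on $\mathcal X$. By (1) again, $\sigma\le\omega(\tau)$ everywhere.

On the event (3), both estimates therefore have error at most $\varepsilon$ on $\mathcal G$, so the chosen action is feasible. Its regret per round is at most $9\varepsilon/\delta$. This follows from (7) if $\varepsilon\le\delta/3$, and from $|f|\le1$ otherwise. The total regret is at most $Cm^{d+1}R_{\rm safe}$, which proves (b).

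**Lower bound.** Write

$$r=m^{-4},\qquad S_r=\{x\in\mathcal X:p(x)\le r\},\qquad D(x)=|x-x_0|^2.$$

Then $r\to0$ and $\Lambda\ge r^{-7}$. We first show that a function which is small on $S$ stays small slightly beyond it.

**Lemma 6.1.** *If $\|h\|\le1$ and $|h|\le\tau$ on $S$, where $\tau\ge1/T$, then $\|h\|_{C^2(S_{2r})}\le C\tau/r$.*

*Proof.* Choose a polynomial $P$ of degree at most $m$ with $\|h-P\|_{C^2(\mathcal X)}\le\tau$. Then $|P|\le2\tau$ on the convex body $S$.

Markov's inequality for convex bodies (Wilhelmsen, 1974) states that $\max_S|\nabla q|\le Cm^2\max_S|q|$ for every polynomial $q$ of degree at most $m$. So each partial derivative $q$ of $P$ of order at most two satisfies $|q|\le Cm^4\tau$ on $S$.

By convexity of $p$, moving $x\in S_{2r}$ a fraction $2r/|p(x_0)|$ of the way to $x_0$ brings it into $S$. Expanding $q$ about the resulting point, and iterating Markov's inequality, gives

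$$|q(x)|\le Cm^4\tau\sum_{j\ge0}\frac{(Cm^2r)^j}{j!}\le C\tau/r.\qquad∎$$

Now let $R\le R_{\rm safe}/\Lambda$, and set

$$\Delta=3R/T,\qquad\rho=\Delta/r^2,\qquad\tau=(2/(\Lambda R))^{1/2}.$$

Since $\Lambda R\le R_{\rm safe}\le2T$, we have $T^{-1/2}\le\tau\le1$, $\Delta\le6r^7$ and $\rho\le6r^5$. The definition of $R_{\rm safe}$ gives

$$\omega(\tau)\ge\frac{R_{\rm safe}-\tau^{-2}}T\ge\frac{\Lambda R}{2T}>16\rho.\tag{8}$$

**Lemma 6.2.** *There are $z\in\mathcal X$ and $h\in\mathcal H$ with $p(z)\ge2r$, $\|h\|\le1/2$, $h(z)\ge\rho$, and*

$$|h|\le C\rho\ \text{ on }\mathcal X,\qquad0\le h\le C\tau r^{-2}D\ \text{ on }S_r.$$

*Proof.* If $\rho\le\tau/r^2$, let $z$ maximize $p$ and take

$$h=\frac{\rho\,uD}{u(z)D(z)}.\tag{9}$$

Suppose instead that $\rho>\tau/r^2$. By (8) and scaling, there are $h_0$ and $z$ with $\|h_0\|\le1/8$, $|h_0|\le\tau$ on $S$, and $h_0(z)=\max_{\mathcal X}|h_0|=2\rho$. Lemma 6.1 gives $|h_0|\le C\tau/r\le Cr\rho$ on $S_{2r}$. Hence $p(z)>2r$.

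Let $q_0$ be the first-order Taylor polynomial of $h_0/u$ at $x_0$. The function $u$ is smooth and positive, and $S_{2r}$ is convex. By Lemma 6.1, the coefficients of $q_0$ are $O(\tau/r)$, and

$$|h_0/u-q_0|\le C_1(\tau/r)D\quad\text{on }S_{2r}.$$

Set $h=h_0+u\big(C_1(\tau/r)D-q_0\big)$. Then $0\le h\le C(\tau/r)D$ on $S_{2r}$. By Assumption 3, $\|h-h_0\|\le C\tau/r\le\rho$, which also bounds $|h-h_0|$ on $\mathcal X$. All the claims follow. ∎

**Step 1: the reward.** Put $Z(x)=|x-z|^2$. Since $p$ is Lipschitz,

$$D(z)\ge c\,p(x_0)^2,\qquad Z\ge cr^2\ \text{ on }S_r.$$

Let $q_z$ be the first-order Taylor polynomial of $1/(uD)$ at $z$, and let $\psi=uDq_z$. The coefficients of $q_z$ are bounded, $\psi(z)=1$ and $\nabla\psi(z)=0$. Hence $\|\psi\|\le C$ and $\psi\le\min\{C_2D,\,1+C_2Z\}$. For a small constant $c_1>0$, define

$$f=\Delta\psi-c_1uDZ.$$

Then $\|f\|\le1$. Where $C_2D\le1$, we have $f\le\Delta$. Elsewhere, $f\le\Delta+(C_2\Delta-c_1u/C_2)Z\le\Delta$. On $S_r$, we have $f\le(C_2\Delta-cr^2)D$, and $\Delta\le6r^7$. In summary,

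$$f(x_0)=0,\qquad\max_{\mathcal X}f=f(z)=\Delta,\qquad f\le-cr^2D\ \text{ on }S_r.\tag{10}$$

**Step 2: the two constraints.** Define

$$g_0=c_1\,u\,p\,(Z+\rho),\qquad g_1=g_0-h.$$

Take $c_1$ small enough that $\|g_0\|\le1/2$ and $c_1up\le1/2$. Then $\|g_1\|\le1$. Both constraints are nonpositive on $S$, since $h\ge0$ there. Also,

$$g_1(x_0)=g_0(x_0)\le-c\,|p(x_0)|^3=:-\delta_0.\tag{11}$$

Here $c$, like $c_1$, depends only on $k$, $d$ and a bound on the coefficients of $p$. Thus Assumption 1 holds.

Under $g_0$, the feasible set is $S$. By (10), $x_0$ is optimal, so Assumption 2 holds.

Under $g_1$, we have $g_1(z)\le-\rho/2$, so $z$ is optimal and $f^*=\Delta$. For $\varepsilon\le\rho/2$, Assumption 2 holds using $z$. For larger $\varepsilon$ it holds using $x_0$, because $2\varepsilon/\delta\ge\rho\ge\Delta$.

**Step 3: change of measure.** Let $M$ count the rounds with $x_t\notin S_r$. In each of them,

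$$g_0(x_t)\ge cr\rho=c\Delta/r\ge R/T.$$

Put $M_0=(T/R)^2/\Lambda\le T/2$, and define

$$E=\Big\{-\sum_tf(x_t)\le R,\ \ M\le M_0\Big\}.$$

On $E$, (10) gives $cr^2\sum_{t:\,x_t\in S_r}D(x_t)\le R+T\Delta=4R$. By Lemma 6.2 and $D\le d$,

$$\sum_th(x_t)^2\le C\tau^2r^{-6}R+C\rho^2M_0\le\frac{Cr^{-6}}\Lambda\le\frac14.$$

On $E$, the regret under $g_1$ is at least $(T-M)\Delta>R$, again by (10). So $\mathbb P_1(E)\le0.1$, and Lemma 5.2 gives $\mathbb P_0(E)\le0.36$.

Under $g_0$, the regret is $-\sum_tf(x_t)$, which is at most $R$ with probability at least $0.9$. Hence $\mathbb P_0(M>M_0)\ge0.54$, which proves (c). ∎

## 7 Conclusion

Zero cumulative violation can be achieved without changing the order of regret, but a small number of violating rounds cannot. For smooth kernels, that number follows the law $(T/R)^2$ until the regret is large enough to pay for extrapolation from the seed set, and then it drops to zero. These are minimax statements, with instances that depend on $T$, so they are consistent with the small counts that Zhou and Ji observe on particular problems. We have not optimized the factor $\Lambda$ or the computational cost, and we have not treated reward and constraint kernels of different smoothness.

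## A Proofs for Section 4

**Proof of Proposition 4.1.** Use Steps 1 and 2 of Section 6, with $z$ maximizing $p$ and $h$ given by (9). Take $r$ to be a small constant, $\Delta$ a sufficiently small multiple of $r^2$, and $\rho=1/T$. Assumption 1 and (10) still hold, and $z$ is feasible under $g_1$. Moreover, $\sum_th(x_t)^2\le C/T$ always.

On $\{M\le T/2\}$, the regret under $g_1$ is at least $\Delta T/2$. For a $(\Delta T/3)$-good algorithm, Lemma 5.2 therefore gives $\mathbb P_0(M\le T/2)\le0.36$. Every round counted by $M$ violates $g_0$. ∎

**Proof of Proposition 4.2.** The bound on $R$ implies $\Delta\le\tau$, that is, $\rho\le\tau/r^2$. So Lemma 6.2 holds with $p=x^{(1)}-a$, $z=(1,1,0,\dots,0)$ and $h$ given by (9). Keep $f$, and define

$$g_0=c_1u\,(x^{(1)}-a)\,(1-x^{(2)}+\rho),\qquad g_1=g_0-h,$$

with $c_1u(z)\le1/2$. Steps 2 and 3 apply unchanged, with (11) replaced by $g_0(0)\le-ca$.

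The feasible set of $g_0$ is $S$. That of $g_1$ is given by

$$c_1(x^{(1)}-a)(1-x^{(2)}+\rho)\le\frac{\rho\,|x|^2}{2u(z)}.$$

It contains $S$ and the face $x^{(2)}=1$, and these intersect. Outside $S$, increasing $x^{(2)}$ preserves the inequality. Every feasible point is thus joined to that face, so the set is connected. ∎

**Proof of Proposition 4.3.** As $a\to0$, we have $Q(s)\asymp s(s-a)$ on $[a,1]$. So the denominator in (6) is of order $\log(1/a)$. The numerator is of order one, and it remains so if its lower limit is replaced by $\sqrt d$.

For the lower bound, take the slab with $a=C\delta^{1/3}$ and $x_0=0$. By (11), the two instances of Section 6 satisfy $g(0)\le-\delta$. Theorem 3.3(c) and Corollary 3.6 apply, with $\theta\le C/\log(1/\delta)$.

For the upper bound, the unit ball of $\mathcal H$ is uniformly Lipschitz. So $S=\{x\in\mathcal X:|x|\le a\}$ is safe for $a=c\delta$. Given $x\in\mathcal X\setminus S$, restrict $h$ to the line through $0$ and $x$. The segment $[0,a]$ of this line lies in $S$, and $|x|\le\sqrt d$. By (4), the restriction is bounded on the strip of half-width $l/4$. Step 1 of Corollary 3.6 and the two-constants theorem give $\omega(\tau)\le C\tau^{c/\log(1/\delta)}$. Theorem 3.3(b) completes the proof. ∎
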